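# Order Selection under Patch Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch removal discards each flagged observation of a time series together with the $\kappa$ observations that follow it. We ask whether likelihoods computed after this operation can be compared across nested models in the usual way. For Gaussian vector autoregressions with a fixed trimming proportion they cannot, even when the data contain no outliers. The likelihood ratio statistic of two correct models is bounded in probability for $\kappa=0$. For every $\kappa\ge1$ it is of order $T^{1/4}$ and has a symmetric mixed normal limit. An information criterion with penalty $C_T=o(T)$ per parameter is then consistent if and only if $C_T/T^{1/4}\to\infty$. The threshold rises to $T^{1/2}$ when the patch length increases with the order. With a common patch length, AIC and BIC choose between two correct orders as a fair coin would. Among many orders they select the maximiser of a fractional Brownian motion with Hurst index $1/4$. A common retained set and one explicit constant restore the classical chi-squared theory, also under a growing number of isolated additive outliers of arbitrary size at unknown dates.

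## 1 Introduction

The order of a dynamic model usually has to be chosen from the same data in which outliers have to be found. The two tasks are linked, because observations are flagged through their residuals and residuals depend on the model. A natural strategy is to run a robust procedure for each candidate and compare the resulting fits. Each candidate is then evaluated on a subsample of its own choosing.

Yang and Sandberg (2026) point out that an outlier also distorts later residuals. They introduce patch removal, which deletes the $\kappa$ dates following every flagged date, and give conditions under which it restores consistency. Their theory takes the retained set as given. For applications they alternate between screening and estimation, and they rank candidates by AIC per retained observation. They describe this ranking as heuristic and leave the construction of a principled criterion open.

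We ask a prior question: does patch removal preserve the order of magnitude of the likelihood ratio between nested models? If it did, a valid criterion would need at most a corrected constant in the penalty, and BIC would remain consistent.

We show that it does not. The statistic grows from order one to order $T^{1/4}$ as soon as $\kappa\ge1$. We derive its limit distribution, the exact condition for consistent order selection, and the limit law of the selected order when the condition fails. This requires the limit distribution of the iterated estimator, which we also obtain. It further requires that an underfitted model cannot win by choosing a favourable subsample, which we deduce from the Gaussian correlation inequality. Finally, we give a criterion with the classical asymptotic behaviour.

The closest earlier theory concerns iterated Huber-skip estimators without patch removal (Johansen and Nielsen, 2013, 2016; Jiao and Nielsen, 2016; Jiao, 2026). It provides first-order expansions, and we use its contraction argument. The effect studied here lies in the remainder of such expansions. Robust information criteria based on a fixed loss function go back to Ronchetti (1985) and Machado (1993). Chen and Bien (2020) correct regression inference for outlier removal by conditioning on the removed set. For likelihoods on a common sample, Sin and White (1996) show that a divergent penalty suffices for nested comparisons, while non-nested ties call for one that dominates $T^{1/2}$. Ng and Perron (2005) recommend holding the effective sample fixed across lag orders, and our remedy follows that principle. The exponent $1/4$ has the same origin as in Kiefer's (1967) law for the Bahadur remainder of a sample quantile. Under patch removal, a fluctuation of that kind is the leading term of the comparison.

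Section 2 sets out the procedure and its first-order theory. Section 3 studies order selection, and Section 4 gives the corrected criterion. Section 5 evaluates the constants and Section 6 concludes. All proofs are in the Appendix.

## 2 Screening and Its Propagation

Fix a maximal order $P$ and write $z_t=(x_{t-1}',\dots,x_{t-P}')'$. Let $\mathcal V_p$ be the set of $d\times dP$ matrices whose last $P-p$ blocks of size $d\times d$ vanish.

**Assumption 1 (Clean process).** *The $d$-dimensional process $x_t=A_0z_t+\varepsilon_t$ is stationary and causal. The $\varepsilon_t$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite. The smallest $p$ with $A_0\in\mathcal V_p$ is $p_0<P$.*

We observe $y_t=x_t+\delta_t\zeta_t$ for $1-P\le t\le T$, where $\delta_t\in\{0,1\}$ marks an additive outlier and $\delta_t=0$ for $t\le0$. Let $\tilde z_t$ collect the lags of $y_t$. The clean and observed residuals are $e_t(A)=x_t-Az_t$ and $\tilde e_t(A)=y_t-A\tilde z_t$.

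Fix a trimming proportion $\alpha\in(0,1)$, and put $\psi=1-\alpha$ and $h=\lceil\psi T\rceil$. For $H\subset\{1,\dots,T\}$, patch removal gives
$$S^\kappa H=\{t\in H:\ t-j\in H\text{ for all }1\le j\le\min(\kappa,t-1)\}.$$
A candidate is a pair $(p,\kappa)$. One pass of the procedure updates a coefficient matrix $A$ and a positive definite matrix $\Omega$ in two steps.

1. Let $H$ contain the $h$ dates with the smallest $\tilde e_t(A)'\Omega^{-1}\tilde e_t(A)$, with ties broken arbitrarily.
2. Replace $A$ by the least squares estimate in $\mathcal V_p$ computed on $S^\kappa H$. Replace $\Omega$ by the average outer product of its residuals on that set.

This is Algorithm 1 of Yang and Sandberg (2026), with their determinant criterion and with screening by Mahalanobis distance. For $\kappa=0$ it is a regression form of the concentration step of Rousseeuw and Van Driessen (1999).

**Assumption 2 (Sparse contamination).** *Outliers are more than $P$ dates apart, and their number satisfies $N_T=O_p(\sqrt T/\log^2T)$. Unless $N_T\equiv0$, every candidate has $\kappa\ge p$.*

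Clean data are a special case. The dates and magnitudes are unknown and may depend on the whole clean process.

**Assumption 3 (Initialisation and iteration).** *For $p\ge p_0$, the initial $A\in\mathcal V_p$ equals $A_0+O_p(T^{-1/2})$, and the initial $\Omega$ is a positive multiple of $\Sigma+O_p(T^{-1/2})$. The number of passes tends to infinity in probability.*

Under Assumption 2, least squares on the dates with $\|y_t\|+\|\tilde z_t\|\le\log T$ is a valid start. We do not assume that the retained set stabilises. If it does, further passes change nothing, so stopping at that point is covered.

Let $\hat A_{p,\kappa}$, $\hat\Omega_{p,\kappa}$ and $n_{p,\kappa}=|S^\kappa H|$ come from the last pass. With $k_p=d^2p+d(d+1)/2$ parameters, define
$$L_{p,\kappa}=\log\det\hat\Omega_{p,\kappa},\qquad \mathrm{IC}(p,\kappa)=L_{p,\kappa}+\frac{C_Tk_p}{n_{p,\kappa}}.\tag{2.1}$$
Throughout, $0\le C_T=o(T)$. Up to an additive constant, $C_T=2$ gives the average Gaussian AIC of Yang and Sandberg. The choice $C_T=\log T$ gives the corresponding BIC.

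The following informal argument shows why $\kappa$ matters. Two correct candidates disagree on the flags of about $\sqrt T$ dates, all with residuals close to the cut-off. For $\kappa=0$, each date that enters is matched by one that leaves with almost the same loss. For $\kappa\ge1$, a change of flag also moves later dates, whose losses are unrelated to the cut-off. About $\sqrt T$ centred terms of order one remain, and their sum is of order $T^{1/4}$.

The procedure is equivariant under nonsingular linear transformations of $y_t$, which leave differences of $L_{p,\kappa}$ unchanged. We therefore take $\Sigma=\mathbf I$ from now on. Let $c^2$ be the $\psi$-quantile of $\chi^2_d$, and let $g$ be the density of $\|\varepsilon_t\|$ at $c$. Put
$$I_t=1\{\|\varepsilon_t\|\le c\},\quad v_t=\prod_{j=1}^\kappa I_{t-j},\quad w_t=v_tI_t,\quad \lambda=\psi^{\kappa+1},\quad \tau=\frac{\Pr(\chi^2_{d+2}\le c^2)}{\psi}.\tag{2.2}$$
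Then $Ew_t=\lambda$ and $E[\varepsilon_t\varepsilon_t'\mid I_t=1]=\tau\mathbf I$.

Let $M=E[w_tz_tz_t']$. Let $M_p^-$ be the $dP\times dP$ matrix obtained by inverting the leading $dp\times dp$ block of $M$ and setting all other entries to zero. Finally, let $Z$ be a $d\times dP$ matrix with independent $N(0,M)$ rows, and put $U_p=\tau^{-1/2}ZM_p^-$.

**Proposition 1.** *Under Assumptions 1–3, for fixed $\kappa$ and jointly over $p_0\le p\le P$,*
$$\sqrt T(\hat A_{p,\kappa}-A_0)\Rightarrow U_p,\qquad \hat\Omega_{p,\kappa}=\tau\mathbf I+O_p(T^{-1/2}),\qquad n_{p,\kappa}=\lambda T+O_p(\sqrt T).$$

Within one correct model, the estimator thus has the usual rate and a normal limit.

## 3 Order Selection with Model-Specific Retained Sets

### 3.1 Underfitted candidates

An underfitted model has serially correlated residuals. Patch removal keeps only dates preceded by $\kappa$ small residuals, and at such dates the model may appear to predict well. The next result shows that this advantage is never sufficient.

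**Proposition 2.** *Under Assumptions 1 and 2, let $p<p_0$. There is $\epsilon>0$ such that, with probability tending to one, a pass from any input $(A,\Omega)$ is well defined and returns a covariance matrix whose log determinant exceeds $d\log\tau+\epsilon$.*

Selection is therefore decided among the correct orders.

### 3.2 A common patch length

For a fixed $\kappa$, define the likelihood ratio statistic
$$\mathrm{LR}_p=\lambda T\,(L_{p_0,\kappa}-L_{p,\kappa}).$$
Let $\xi_t=\|\varepsilon_t\|^2/\tau-d$ be the centred loss, so that $E[I_t\xi_t]=0$. Its value at the cut-off is $b=c^2/\tau-d$. Its variance among unflagged dates is $s^2=E[\xi_t^2\mid I_t=1]>0$. Define
$$J_t=b^2(v_t-\psi^\kappa)^2+s^2\sum_{j=1}^{\kappa}\psi^j\prod_{i=1}^{\kappa-j}I_{t-i},\qquad \nu(U)=g\,E\big[J_t\,|\omega_t'Uz_t|\big],\tag{3.1}$$
where $\omega_t=\varepsilon_t/\|\varepsilon_t\|$. The weight $J_t$ measures the variance caused by changing the flag at date $t$. It vanishes for $\kappa=0$. For $\kappa\ge1$ it is at least $s^2\psi^\kappa$, so $\nu$ is a norm.

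Let $B$ be the centred Gaussian field on $\mathcal V_P$, independent of $Z$, with $B(0)=0$ and $E\{B(U)-B(\bar U)\}^2=\nu(U-\bar U)$.

**Theorem 1 (Fourth-root law).** *Suppose that Assumptions 1–3 hold and $N_T=o_p(T^{1/4})$.*

*(i) If $\kappa=0$, then $\mathrm{LR}_p=O_p(1)$ for $p_0\le p\le P$.*

*(ii) If $\kappa\ge1$, then, jointly over $p_0\le p\le P$,*
$$T^{-1/4}\,\mathrm{LR}_p\ \Rightarrow\ X_p:=B(U_p-U_{p_0}).\tag{3.2}$$
*For $p\ne q$, the difference $X_p-X_q$ has a continuous distribution that is symmetric about zero.*

For $\kappa\ge1$, a test that rejects when $\mathrm{LR}_p$ exceeds a fixed critical value thus has asymptotic size $1/2$, whatever that value is. Let $\hat p$ minimise $\mathrm{IC}(p,\kappa)$ over $0\le p\le P$.

**Corollary 1 (Sharp penalty threshold).** *Under the conditions of Theorem 1(ii),*
$$\Pr(\hat p=p_0)\to1\quad\Longleftrightarrow\quad C_T/T^{1/4}\to\infty.$$
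*If $C_T/T^{1/4}\to\gamma<\infty$, then $\hat p\Rightarrow\arg\max_{p_0\le p\le P}(X_p-\gamma d^2p)$. For $\gamma=0$, the limiting probability of selecting $p_0$ is at most $1/2$, with equality when $P=p_0+1$.*

AIC, BIC and the Hannan–Quinn criterion all have $\gamma=0$, so their penalties play no role in the limit. Adding further candidates, such as VARMA models, cannot raise the probability of selecting the true one.

### 3.3 Many candidates

For an ordinary scalar autoregression, AIC finds the true order with limiting probability about $0.71$ even when the number of candidates is large (Shibata, 1976). No such protection remains under patch removal.

**Theorem 2 (Fractional Brownian limit).** *Fix the clean process, $\alpha$ and $\kappa\ge1$, and let $p_P^*=\arg\max_{p_0\le p\le P}X_p$. As $P\to\infty$,*
$$\frac{p_P^*-p_0}{P-p_0}\ \Rightarrow\ \arg\max_{0\le r\le1}B_{1/4}(r),$$
*where $B_{1/4}$ is fractional Brownian motion with Hurst index $1/4$. In particular, $\Pr(p_P^*\le k)\to0$ for every fixed $k$.*

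On clean data, letting first $T$ and then $P$ tend to infinity, the order selected by BIC is therefore a random fraction of the largest order tried. The law of this fraction does not depend on $d$, $A_0$, $\alpha$ or $\kappa$.

### 3.4 Order-dependent patch lengths

The residual patch of an additive outlier in a VAR($p$) ends after $p$ dates, which suggests taking $\kappa=p$ for each candidate. This makes the comparison noisier still.

**Theorem 3 (Square-root law).** *Suppose that Assumptions 1–3 hold for candidates $(p,\kappa_p)$ with $\kappa_p$ strictly increasing in $p$. Then, jointly over $p_0\le p\le P$,*
$$\sqrt T\,(L_{p,\kappa_p}-L_{p_0,\kappa_{p_0}})\ \Rightarrow\ s\{\mathcal W(\psi^{-\kappa_p-1})-\mathcal W(\psi^{-\kappa_{p_0}-1})\},$$
*where $\mathcal W$ is standard Brownian motion. The minimiser of $\mathrm{IC}(p,\kappa_p)$ is consistent for $p_0$ if and only if $C_T/\sqrt T\to\infty$.*

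## 4 A Criterion on a Common Retained Set

The fluctuations above come from disagreement between retained sets, so they can be removed without a larger penalty. Run the procedure only for the candidate $(P,\kappa)$. Let $\hat{\mathcal S}$ be its final patch-removed set and put $n=|\hat{\mathcal S}|$. Fit every order $p$ by least squares on $\hat{\mathcal S}$, and denote the residual covariance matrix by $\Omega_p^*$. Define
$$\mathrm{IC}^*(p)=\tau^2\,n\log\det\Omega_p^*+C_Tk_p.\tag{4.1}$$

**Theorem 4 (Restored chi-squared limit).** *Suppose that Assumptions 1–3 hold for the candidate $(P,\kappa)$. The statistics*
$$\tau^2\,n\,(\log\det\Omega_{p-1}^*-\log\det\Omega_p^*),\qquad p_0<p\le P,$$
*converge jointly to independent $\chi^2_{d^2}$ variables. The minimiser of $\mathrm{IC}^*$ is at least $p_0$ with probability tending to one. It is consistent if and only if $C_T\to\infty$.*

The factor $\tau^2$ is needed because $\hat{\mathcal S}$ was chosen to suit the largest model. It depends only on $\alpha$ and $d$. For $d=1$ and $\kappa=0$ it is implicit in the variance of the iterated Huber-skip estimator in Johansen and Nielsen (2013). With $C_T=2$, the order selected by (4.1) has the same limit law as ordinary AIC on clean data.

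**Table 1.** Comparison of correct orders, for $C_T=o(T)$.

| Retained sets | Order of the statistic | Selection is consistent |
|---|---|---|
| Model-specific, $\kappa=0$ | $O_p(1)$ | if $C_T\to\infty$ |
| Model-specific, common $\kappa\ge1$ | $T^{1/4}$ | if and only if $C_T/T^{1/4}\to\infty$ |
| Model-specific, $\kappa$ increasing in $p$ | $T^{1/2}$ | if and only if $C_T/T^{1/2}\to\infty$ |
| Common, criterion (4.1) | $O_p(1)$ | if and only if $C_T\to\infty$ |

## 5 Numerical Illustration

We evaluate the limit at the settings of the river flow application in Yang and Sandberg (2026), namely $T=1096$, $\alpha=0.1$ and $\kappa=5$. For a closed form, take scalar white noise and compare orders $p$ and $p+1$ with $p\ge\kappa$. Then $M$ is diagonal and the added regressor is independent of $J_t$. Hence $X_{p+1}-X_p$ is distributed as $\sigma|G_1|^{1/2}G_2$, where $G_1$ and $G_2$ are independent standard normal variables and, with $d=1$,
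$$\sigma^2=g\,EJ_t\sqrt{\frac{2d}{\pi\tau\lambda}},\qquad EJ_t=b^2\psi^\kappa(1-\psi^\kappa)+\kappa s^2\psi^\kappa.\tag{5.1}$$

Here $g\approx0.206$, $\tau\approx0.623$ and $EJ_t\approx6.21$. The limit law gives the likelihood ratio statistic a standard deviation of about $1.19\,T^{1/4}\approx6.8$. The AIC penalty for the additional parameter is $2$, and the BIC penalty is about $7.0$. These figures are asymptotic approximations and are not based on simulation. At $\alpha=0.1$, the correction factor in (4.1) is $\tau^2\approx0.388$ for $d=1$ and $\tau^2\approx0.554$ for $d=2$.

## 6 Conclusion

Patch removal passes every change in a screening decision on to later observations. Within one model the estimator remains asymptotically normal. Across models, the resulting noise overwhelms the usual penalties. Screening once with the largest model and rescaling by $\tau^2$ removes the problem.

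The analysis has limitations. It covers Gaussian autoregressions with fixed $\alpha$ and $\kappa$, and sparse isolated additive outliers. The negative results already hold on clean data. We have not established the corrected criterion for moving-average models, innovative outliers or a positive fraction of outliers.

## A Proofs

Let $\mathcal F_t$ be generated by the innovations up to date $t$, and write $E_t$ for conditional expectation given $\mathcal F_t$. Unlabelled sums run over $1\le t\le T$, and $C$ denotes a constant that may change from line to line. Besides the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), we use three published results.

- **Freedman (1975).** If a martingale $S$ starts at zero, has increments bounded by $a$ and has predictable variation $\langle S\rangle$, then $\Pr(|S_T|\ge x,\ \langle S\rangle_T\le v)\le2\exp\{-x^2/(2v+2ax)\}$.
- **Royen (2014).** For a centred Gaussian vector $Y$ and closed symmetric convex sets $K_1,K_2$, we have $\Pr(Y\in K_1\cap K_2)\ge\Pr(Y\in K_1)\Pr(Y\in K_2)$.
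- **Adams and Nobel (2010).** For a stationary ergodic sequence of random vectors, relative frequencies converge almost surely, uniformly over any countable Vapnik–Chervonenkis (VC) class of Borel sets. The convergence is then also uniform over pointwise limits of its members.

For positive definite $W$, put $I_t[A,W]=1\{e_t(A)'We_t(A)\le1\}$. Define $v_t[A,W]$ and $w_t[A,W]$ from these indicators as in (2.2). All three depend only on the clean process. Write $\bar x_t=(x_t',z_t')'$.

**Lemma 1.** *With probability tending to one, the following holds for every input $(A,\Omega)$. There is a positive multiple $W$ of $\Omega^{-1}$ such that the indicators of $H$ and $S^\kappa H$ agree with $I_t[A,W]$ and $w_t[A,W]$ at all but $C(N_T+1)$ dates.*

*Proof.* Let $k$ be the dimension of the space of polynomials of degree at most two in $\bar x_t$. Vectors $\bar x_t$ at $k$ dates more than $P$ apart have a joint density. The determinant formed from their $k$ monomials is therefore almost surely nonzero. Hence no nonzero quadratic polynomial vanishes at $k(P+1)$ of the vectors $\bar x_t$.

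The observed vector $(y_t',\tilde z_t')'$ differs from $\bar x_t$ at no more than $(P+1)N_T$ dates. Consequently, the $h$th smallest screening distance $q$ is positive with probability tending to one. Take $W=\Omega^{-1}/q$. The indicator of $H$ can differ from $I_t[A,W]$ only at those $(P+1)N_T$ dates and at boundedly many ties. Each such date affects at most $\kappa+1$ values of $w_t[A,W]$. The start of the sample affects at most $\kappa$ more. ∎

**Local notation.** For $u=(U,V)$ with $V$ symmetric, put
$$I_t(u)=I_t\big[A_0+T^{-1/2}U,\ c^{-2}(\mathbf I+T^{-1/2}V)\big],$$
and define $v_t(u)$ and $w_t(u)$ likewise. Bounds below are uniform over a fixed cube $\mathcal K=\{\|u\|\le K\}$, where $u$ is measured in the maximum norm and $K$ is an arbitrary integer.

With probability tending to one, $\|\bar x_t\|\le\log T$ for all $-\kappa\le t\le T$. In the local calculations we may therefore replace $z_t$ by $z_t1\{\|z_t\|\le\log T\}$, and we do so without changing notation. The symbols $\tilde O$ and $\tilde O_p$ allow an extra power of $\log T$.

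Write $\varepsilon_t=r_t\omega_t$ with $r_t=\|\varepsilon_t\|$. Then $r_t$, $\omega_t$ and $\mathcal F_{t-1}$ are independent. For large $T$ we have $I_t(u)=1\{r_t\le R_t(u)\}$, where $R_t(u)$ is the positive root of
$$(r\omega_t-T^{-1/2}Uz_t)'(\mathbf I+T^{-1/2}V)(r\omega_t-T^{-1/2}Uz_t)=c^2.$$
This root is a smooth function of $(\omega_t,T^{-1/2}Uz_t,T^{-1/2}V)$. With $l_t(u)=\omega_t'Uz_t-\tfrac c2\omega_t'V\omega_t$, it satisfies
$$R_t(u)=c+T^{-1/2}l_t(u)+\tilde O(T^{-1}),\qquad |R_t(u)-R_t(\bar u)|\le C_0T^{-1/2}(1+\|z_t\|)\|u-\bar u\|.\tag{A.1}$$

Let $\beta_t(u,\eta)$ indicate the event $|r_t-R_t(u)|\le C_0T^{-1/2}(1+\|z_t\|)\eta$. Since $r_t$ has a bounded density,
$$\sup_{\|\bar u-u\|\le\eta}|I_t(\bar u)-I_t(u)|\le\beta_t(u,\eta),\qquad E_{t-1}\beta_t(u,\eta)\le CT^{-1/2}(1+\|z_t\|)\eta.\tag{A.2}$$
Put $\beta_t=\beta_t(0,K)$. When $\beta_t=1$ we have $|\xi_t-b|\le CT^{-1/2}(1+\|z_t\|)$. It follows that, for $j\ge1$,
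$$E\beta_t=O(T^{-1/2}),\qquad E\beta_t\beta_{t-j}=\tilde O(T^{-1}),\qquad E\beta_t|\xi_t-b|=O(T^{-1}).\tag{A.3}$$
Integrating over $r_t$ and using (A.1) gives, for any polynomial $F$,
$$E_{t-1}\big[(I_t(u)-I_t)F(\varepsilon_t)\big]=gT^{-1/2}E_{t-1}\big[l_t(u)F(c\omega_t)\big]+\tilde O(T^{-1}),\tag{A.4}$$
$$E_{t-1}|I_t(u)-I_t(\bar u)|=gT^{-1/2}E_{t-1}|l_t(u-\bar u)|+\tilde O(T^{-1}).\tag{A.5}$$

**Lemma 2.** *Let $Y_t$ be $\mathcal F_t$-measurable, possibly depending on $T$, with $|Y_t|\le1$ when $r_t\le c+1$. Put*
$$\mathbb M(u)=\sum\big\{(w_t(u)-w_t)Y_t-E_{t-1}[(w_t(u)-w_t)Y_t]\big\}.$$
*Then $T^{-1/4}\mathbb M$ is stochastically equicontinuous and uniformly $O_p(1)$ on $\mathcal K$.*

*Proof.* Let $\mathcal K_k$ be the dyadic grid in $\mathcal K$ with mesh $\eta_k=2^{-k}$. Let $k_T$ be the largest $k$ with $\eta_k\ge T^{-1/3}$. Put $\Delta_t(u,\eta)=\sum_{j=0}^\kappa\beta_{t-j}(u,\eta)$, which bounds the change in $w_t(\cdot)$ within distance $\eta$ of $u$.

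With probability tending to one, $\sum(1+\|z_t\|)\le CT$. On that event, (A.2) bounds the compensator of $\sum\beta_t(u,\eta_k)$ by $C\sqrt T\eta_k$. For $k\le k_T$, Freedman's inequality bounds the probability of an excess of $\sqrt T\eta_k$ on that event by $2\exp(-T^{1/6}/C)$. There are only polynomially many grid points. Hence, on an event $\mathcal E_T$ with probability tending to one,
$$\sum\{\Delta_t(u,\eta_k)+E_{t-1}\Delta_t(u,\eta_k)\}\le C\sqrt T\eta_k\qquad(u\in\mathcal K_k,\ 0\le k\le k_T).$$
On $\mathcal E_T$, the oscillation of $\mathbb M$ over any cell of the finest grid is at most $CT^{1/6}$.

Now take $k<k_T$, $u\in\mathcal K_k$ and $\bar u\in\mathcal K_{k+1}$ with $\|u-\bar u\|\le\eta_k$. The martingale $\mathbb M(u)-\mathbb M(\bar u)$ has increments bounded by $2$. On $\mathcal E_T$ its predictable variation is at most $C\sqrt T\eta_k$. Since $(T\eta_k)^{1/4}\le\sqrt T\eta_k$,
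$$\Pr\big(|\mathbb M(u)-\mathbb M(\bar u)|\ge(T\eta_k)^{1/4},\ \mathcal E_T\big)\le2\exp(-\eta_k^{-1/2}/C).$$
The number of such pairs is polynomial in $1/\eta_k$. The sum of these probabilities over all pairs and all $k\ge k_0$ therefore tends to zero as $k_0\to\infty$, uniformly in $T$. Outside these events, chaining through the grids gives
$$\sup_{\|u-\bar u\|\le\eta_{k_0}}T^{-1/4}|\mathbb M(u)-\mathbb M(\bar u)|\le C\eta_{k_0}^{1/4}+CT^{-1/12}.$$
Together with $\mathbb M(0)=0$, this proves both claims. ∎

Write $V^\circ=V-d^{-1}(\operatorname{tr}V)\mathbf I$, and define
$$Z_T=\frac1{\sqrt T}\sum w_t\varepsilon_tz_t',\qquad Q_T=\frac1{\lambda\sqrt T}\sum w_t\Big(\frac{\varepsilon_t\varepsilon_t'}\tau-\mathbf I\Big),\qquad \theta_T=\frac2{gc\sqrt T}\Big(\sum I_t-h\Big).$$
Up to the rounding of $h$, these are normalised sums of stationary ergodic martingale differences. They are jointly asymptotically normal, and $Z_T\Rightarrow\tau^{1/2}Z$.

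**Lemma 3.** *There are constants $\rho\in(0,1)$ and $\rho_1$ such that, uniformly on $\mathcal K$,*

*(a)* $\sum I_t(u)=\sum I_t-\sqrt T\,\frac{gc}{2d}\operatorname{tr}V+o_p(\sqrt T)$;

*(b)* $\sum v_t(u)=\psi^\kappa T+O_p(\sqrt T)$, $\ \sum w_t(u)=\lambda T+O_p(\sqrt T)$, *and* $T^{-1}\sum w_t(u)z_tz_t'=M+o_p(1)$;

*(c)* $T^{-1/2}\sum w_t(u)\varepsilon_tz_t'=Z_T+(1-\tau)UM+o_p(1)$;

*(d)* $(\lambda\sqrt T)^{-1}\sum w_t(u)(\varepsilon_t\varepsilon_t'/\tau-\mathbf I)=Q_T-\rho V^\circ+\rho_1(\operatorname{tr}V)\mathbf I+o_p(1)$.

*Proof.* Part (b) holds at $u=0$, by the $\kappa$-dependence of $v_t$ and $w_t$ and by the ergodic theorem. It extends to $\mathcal K$ by (A.2) and (A.3).

In the other parts, Lemma 2 shows that the change in the sum from its value at $u=0$ equals its compensator plus $\tilde O_p(T^{1/4})$. Part (a) then follows from (A.4), because $E_{t-1}l_t(u)=-c\operatorname{tr}V/(2d)$.

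If $E[I_tF(\varepsilon_t)]=0$, then
$$E_{t-1}[(w_t(u)-w_t)F(\varepsilon_t)]=v_t(u)\,E_{t-1}[(I_t(u)-I_t)F(\varepsilon_t)].$$
This applies to $F(\varepsilon)=\varepsilon$ and $F(\varepsilon)=\varepsilon\varepsilon'/\tau-\mathbf I$. Insert (A.4), and use the vanishing of odd moments of $\omega_t$ together with
$$E\omega_t\omega_t'=\frac{\mathbf I}d,\qquad E[(\omega_t'V\omega_t)\,\omega_t\omega_t']=\frac{2V+(\operatorname{tr}V)\mathbf I}{d(d+2)}.$$
As in (b), $T^{-1}\sum v_t(u)z_tz_t'\to M/\psi$ uniformly in probability. We obtain (c) with coefficient $gc/(d\psi)$, and (d) with $\rho=gc^3/\{d(d+2)\psi\tau\}$.

Integration by parts against the density of $r_t$ gives $gc^{k+1}=E[\{(k+d)r_t^k-r_t^{k+2}\}I_t]$. For $k=0$ this reads $gc=d\psi(1-\tau)$. For $k=2$ it gives $gc^3<d(d+2)\psi\tau$, so $\rho<1$. ∎

*Proof of Proposition 1.* Describe the input of a pass by
$$U=\sqrt T(A-A_0)\in\mathcal V_p,\qquad \Theta=\sqrt T\big(d\,\Omega^{-1}/\operatorname{tr}\Omega^{-1}-\mathbf I\big).$$
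The matrix $\Theta$ has trace zero. We first analyse one pass, uniformly over bounded $(U,\Theta)$.

The matrix in Lemma 1 has the form $W=c^{-2}(1+T^{-1/2}\theta)(\mathbf I+T^{-1/2}\Theta)$ for some scalar $\theta$. The count $\sum I_t[A,W]$ is nonincreasing in $\theta$, and at the actual value it equals $h+O(N_T+1)$. By Lemma 3(a), at $\theta_T\pm\epsilon$ it equals $h\mp\epsilon gc\sqrt T/2+o_p(\sqrt T)$. Hence $\theta=\theta_T+o_p(1)$. The screening step thus corresponds to $u=(U,V)$ with $V=\Theta+\theta_T\mathbf I+o_p(1)$.

Next we bound the effect of the outliers. An outlier date $t\in H$ has clean regressors and a bounded residual, so $\|y_t\|\le C\log T$. If there are outliers, then $\kappa\ge p$. Hence the first $p$ lags at every date in $S^\kappa H$ are bounded by $C\log T$, and $\tilde e_t(A_0)$ is bounded by $C$ at those dates. By Lemma 1,
$$\sum_{t\in S^\kappa H}\tilde e_t(A_0)\tilde e_t(A_0)'=\sum w_t(u)\varepsilon_t\varepsilon_t'+O(N_T+1).\tag{A.6}$$
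On the first $p$ lags, the analogous errors for $\tilde e_t(A_0)\tilde z_t'$ and $\tilde z_t\tilde z_t'$ are $O((N_T+1)\log T)=o_p(\sqrt T)$ and $O((N_T+1)\log^2T)=o_p(T)$.

The normal equations and Lemma 3 now show that the new coefficient matrix is $A_0+O_p(T^{-1/2})$. The fitted residual sum of outer products therefore differs from (A.6) by $O_p(1)$. Since $UMM_p^-=U$ for $U\in\mathcal V_p$, parts (c) and (d) give the output of the pass as
$$U^+=Z_TM_p^-+(1-\tau)U+o_p(1),\qquad \Theta^+=-Q_T^\circ+\rho\,\Theta+o_p(1).$$
They also show that the new covariance matrix is $\tau\mathbf I+O_p(T^{-1/2})$.

We conclude as in Johansen and Nielsen (2013). The affine part of this map contracts by the factor $\bar\rho=\max(1-\tau,\rho)<1$. Choose a radius $K_0$ so large that, with probability at least $1-\epsilon$, the start has norm at most $K_0$ and the intercept has norm at most $(1-\bar\rho)K_0/2$. The remainder is uniformly $o_p(1)$ on this ball. With probability at least $1-\epsilon-o(1)$, the ball is therefore mapped into itself. Simultaneously for all $m$, the $m$th iterate is then within $2K_0\bar\rho^{\,m}+o_p(1)$ of the fixed point of the affine map.

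Thus $\sqrt T(\hat A_{p,\kappa}-A_0)=\tau^{-1}Z_TM_p^-+o_p(1)$, and the last screening step uses
$$\hat u_p=\big(\tau^{-1}Z_TM_p^-,\ V_T\big)+o_p(1),\qquad V_T=\theta_T\mathbf I-(1-\rho)^{-1}Q_T^\circ.\tag{A.7}$$
The claim on $n_{p,\kappa}$ follows from Lemmas 1 and 3(b). ∎

*Proof of Proposition 2.* We first prove a population bound. Fix $(A,W)$ and abbreviate the corresponding indicators by $I,v,w$. They indicate closed symmetric convex sets in a centred Gaussian vector. Royen's inequality gives
$$Ew\ge Ev\cdot EI,\qquad Ev\ge(EI)^\kappa.\tag{A.8}$$

For $\mu\in\mathbb R^d$ and positive definite $\Gamma$ with $\det\Gamma=1$, put
$$F(\mu,\Gamma)=E\big\{c^2-(\varepsilon_t+\mu)'\Gamma(\varepsilon_t+\mu)\big\}_+=\int_0^{c^2}\Pr\big((\varepsilon_t+\mu)'\Gamma(\varepsilon_t+\mu)\le a\big)\,da.$$
Each ellipsoid in the integral has the volume of the centred ball of radius $\sqrt a$. That ball uniquely maximises standard Gaussian measure among sets of its volume, up to null sets. Hence $F\le F_0:=\psi(c^2-d\tau)$, with equality only at $(0,\mathbf I)$.

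The function $F$ is continuous. It tends to zero uniformly in $\mu$ as $\|\Gamma\|\to\infty$, because the ellipsoids then lie in thin slabs. It also tends to zero as $\|\mu\|\to\infty$ with $\Gamma$ bounded. So for each $\eta>0$ there is $\epsilon_1>0$ such that $F\le F_0-2\epsilon_1$ whenever $\|\mu\|\ge\eta$.

Let $\bar A\in\mathcal V_p$ and write $e=e_t(\bar A)=\varepsilon_t+\mu_t$, where $\mu_t=(A_0-\bar A)z_t$. Since $p<p_0$, the Gaussian vector $\mu_t$ has total variance bounded away from zero, uniformly in $\bar A$. Choose $\eta$ so that $\Pr(\|\mu_t\|<\eta)\le\psi^\kappa/4$ for all $\bar A$. When $EI$ is close to $\psi$, (A.8) gives $Ev\ge\psi^\kappa/2$. Both $v$ and $\mu_t$ are $\mathcal F_{t-1}$-measurable, so
$$E[w(c^2-e'\Gamma e)]\le E[vF(\mu_t,\Gamma)]\le(F_0-\epsilon_1)\,Ev.$$
Divide by $Ew$, apply (A.8), and use $\min_\Gamma\operatorname{tr}(\Gamma S)=d(\det S)^{1/d}$ for positive definite $S$. This gives
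$$d\,\big(\det E[ee'\mid w=1]\big)^{1/d}\ge c^2-\frac{F_0-\epsilon_1}{EI}.\tag{A.9}$$
At $EI=\psi$ the right side equals $d\tau+\epsilon_1/\psi$.

We now pass to the sample. Intersections of at most $\kappa+1$ sets of the form $\{q\le0\}$, with $q$ a quadratic polynomial, form a VC class. They are pointwise limits of such sets with rational coefficients. The averages of $I_t[A,W]$ and $w_t[A,W]$ therefore converge uniformly in $(A,W)$. The same holds for $w_t[A,W]\bar x_t\bar x_t'$, by approximating $\bar x_t\bar x_t'$ in $L^1$ with simple functions.

Lemma 1 and (A.8) now give $EI=\psi+o_p(1)$ and $|S^\kappa H|/T=Ew+o_p(1)\ge\lambda-o_p(1)$, uniformly over inputs. Here expectations are taken with $(A,W)$ held fixed. The matrices $E[w\bar x_t\bar x_t']$ with $Ew\ge\lambda/2$ are uniformly positive definite, because thin slabs have uniformly small Gaussian probability.

Dropping contaminated dates only decreases the sample moment matrix in the positive semidefinite order. The dates excepted in Lemma 1 contribute $o_p(T)$ to the clean sum. Hence the average of the observed outer products on $S^\kappa H$ is at least $(1-o_p(1))E[\bar x_t\bar x_t'\mid w=1]$. The pass is thus well defined, and (A.9) at the fitted $\bar A$ proves the claim. ∎

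The second-order behaviour of the criterion is carried by
$$\mathbb G_T(u)=\sum\big\{(w_t(u)-w_t)\xi_t-b\psi^\kappa(I_t(u)-I_t)\big\}.$$

**Lemma 4.** *If $\kappa=0$, then $\sup_{\mathcal K}|\mathbb G_T|=O_p(1)$. If $\kappa\ge1$, then $T^{-1/4}\mathbb G_T$ converges weakly, in the uniform norm on $\mathcal K$, to a continuous centred Gaussian field $\mathbb B$ with $\mathbb B(0)=0$ and*
$$E\{\mathbb B(u)-\mathbb B(\bar u)\}^2=g\,E\big[J_t\,|l_t(u-\bar u)|\big].\tag{A.10}$$
*The convergence is joint with that of $(Z_T,Q_T,\theta_T)$, whose limit is independent of $\mathbb B$.*

*Proof.* For $\kappa=0$ we have $|\mathbb G_T(u)|\le\sum\beta_t|\xi_t-b|$, and (A.3) applies.

For $\kappa\ge1$, the $t$th summand equals
$$(v_t(u)-v_t)I_t\xi_t+(I_t(u)-I_t)\big(v_t(u)\xi_t-b\psi^\kappa\big).$$
The first term has conditional mean zero. By (A.4) and Lemma 3(b), the compensator of $\mathbb G_T(u)$ is
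$$-\frac{bgc\operatorname{tr}V}{2d\sqrt T}\sum\big(v_t(u)-\psi^\kappa\big)+\tilde O(1)=\tilde O_p(1).$$
We may therefore replace $\mathbb G_T$ by its martingale part. Lemma 2, applied with patch lengths $\kappa$ and $0$, gives stochastic equicontinuity.

Fix $u$ and $\bar u$, and put $D_t=|I_t(u)-I_t(\bar u)|$. The difference of the two summands at date $t$ is
$$(v_t(u)-v_t(\bar u))I_t\xi_t+b(v_t-\psi^\kappa)(I_t(u)-I_t(\bar u)),$$
up to an error bounded by $C\beta_t(|\xi_t-b|+\sum_{j=1}^\kappa\beta_{t-j})$. The product of the two displayed terms obeys the same bound. The squared conditional mean of the difference is $\tilde O(T^{-1})$. By (A.3), the predictable variation is
$$\psi s^2\sum|v_t(u)-v_t(\bar u)|+b^2\sum(v_t-\psi^\kappa)^2E_{t-1}D_t+\tilde O_p(1).$$

Windows of length $\kappa$ containing two dates with $\beta_t=1$ number $\tilde O_p(1)$. Re-indexing by the date at which the flag changes therefore gives
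$$\sum|v_t(u)-v_t(\bar u)|=\sum_tD_t\sum_{j=1}^\kappa\ \prod_{i=1}^{j-1}I_{t+i}\prod_{i=1}^{\kappa-j}I_{t-i}+\tilde O_p(1).$$
After subtraction of their $\mathcal F_{t-1}$-conditional means, the terms on the right have variance $O(T^{-1/2})$ and are uncorrelated beyond lag $\kappa$. Replacing them by those means costs $O_p(T^{1/4})$. The predictable variation is thus $\sum J_tE_{t-1}D_t+O_p(T^{1/4})$. After division by $\sqrt T$, it converges to the right side of (A.10), by (A.5) and the ergodic theorem. Predictable covariations follow by polarisation.

The increments of $T^{-1/4}\mathbb G_T(u)$ are $O(T^{-1/4})$, so the Lindeberg condition holds. The summands of $\mathbb G_T$ vanish unless $\beta_{t-j}=1$ for some $0\le j\le\kappa$. The predictable covariation with $(Z_T,Q_T,\theta_T)$ is hence $\tilde O_p(T^{-3/4}\sqrt T)=o_p(1)$. The martingale central limit theorem gives joint finite-dimensional convergence with independent limits. Equicontinuity completes the proof. ∎

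*Proof of Theorem 1.* By Proposition 1,
$$L_{p,\kappa}-d\log\tau=\operatorname{tr}(\hat\Omega_{p,\kappa}/\tau-\mathbf I)+O_p(T^{-1}).$$
The trace is $O_p(T^{-1/2})$. Multiplying it by $n_{p,\kappa}$ instead of $\lambda T$ therefore changes the result by $O_p(1)$. Least squares fitting changes (A.6) by $O_p(1)$, so
$$\lambda T(L_{p,\kappa}-d\log\tau)=\sum w_t(\hat u_p)\xi_t+O_p(N_T+1).$$
By Lemma 1, $\sum I_t(\hat u_p)=h+O(N_T+1)$. The definition of $\mathbb G_T$ gives
$$\lambda T(L_{p,\kappa}-d\log\tau)=\sum w_t\xi_t+b\psi^\kappa\Big(h-\sum I_t\Big)+\mathbb G_T(\hat u_p)+O_p(N_T+1).\tag{A.11}$$
This expansion uses only Assumptions 1–3. Its first two terms do not depend on $p$. Therefore
$$\mathrm{LR}_p=\mathbb G_T(\hat u_{p_0})-\mathbb G_T(\hat u_p)+O_p(N_T+1).$$

For $\kappa=0$, Assumption 2 forces $N_T=0$, and (i) follows from Lemma 4.

For $\kappa\ge1$, let $V$ denote the weak limit of $V_T$, which is the same for all $p$. By (A.7), Lemma 4 and the continuous mapping theorem,
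$$T^{-1/4}\mathrm{LR}_p\Rightarrow\mathbb B(U_{p_0},V)-\mathbb B(U_p,V)$$
jointly in $p$. The field $\mathbb B$ is symmetric, has stationary increments and is independent of $(Z,V)$. The limit thus has the joint law of $\mathbb B(U_p-U_{p_0},0)$, which is (3.2). Given $Z$, the difference $X_p-X_q$ is centred normal with variance $\nu(U_p-U_q)$. This variance is almost surely positive for $p\ne q$. ∎

*Proof of Corollary 1.* Penalties are nonnegative, and that of $p_0$ is $o_p(1)$. Propositions 1 and 2 give $\Pr(\hat p<p_0)\to0$. For $p\ge p_0$,
$$\lambda T^{3/4}\{\mathrm{IC}(p_0,\kappa)-\mathrm{IC}(p,\kappa)\}=T^{-1/4}\mathrm{LR}_p-T^{-1/4}C_T\{d^2(p-p_0)+o_p(1)\}.$$
This proves consistency when $C_T/T^{1/4}\to\infty$. It also gives the stated limit when $C_T/T^{1/4}\to\gamma<\infty$, since the limiting values have no ties almost surely.

In the latter case, the limiting probability of selecting $p_0$ is at most $\Pr(X_{p_0+1}<\gamma d^2)<1$, with equality when $P=p_0+1$. For $\gamma=0$ this bound is $1/2$. If $C_T/T^{1/4}$ does not tend to infinity, the same argument along a subsequence rules out consistency. ∎

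The remaining proofs use an orthogonal representation. Apply Gram–Schmidt to the coordinates of $x_{-1},x_{-2},\dots$ in the inner product $\langle Y_1,Y_2\rangle=E[w_0Y_1Y_2]$. Group the resulting orthonormal variables into $d$-vectors $f_1,f_2,\dots$. This amounts to the Cholesky factorisation of $M$. Hence
$$U_pz_0=\tau^{-1/2}\sum_{j=1}^p\Xi_jf_j,\qquad ZM_p^-Z'=\sum_{j=1}^p\Xi_j\Xi_j',\tag{A.12}$$
where the $\Xi_j$ are independent $d\times d$ matrices of independent standard normal entries, independent of the process.

*Proof of Theorem 2.* Split $f_j=f_j^{(1)}+f_j^{(2)}$, where $f_j^{(1)}$ is linear in $\varepsilon_{-1},\dots,\varepsilon_{-\kappa}$ and $f_j^{(2)}$ is linear in earlier innovations. The two linear spaces are orthogonal both for $\langle\cdot,\cdot\rangle$ and for the ordinary covariance. On the first, $\langle\cdot,\cdot\rangle$ is $\lambda\tau$ times the covariance. On the second it is $\lambda$ times the covariance. The first space has dimension $d\kappa$, so Bessel's inequality gives $\sum_jE[w_0\|f_j^{(1)}\|^2]\le d\kappa$.

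Let $k=q-p\ge1$, and split $Y=\sum_{p<j\le q}\Xi_jf_j$ accordingly into $Y^{(1)}+Y^{(2)}$. Then $E\|Y^{(1)}\|^2\le C$, uniformly in $p$ and $q$. Given $\Xi=(\Xi_j)$, the vector $Y^{(2)}$ is Gaussian and independent of $(J_0,\omega_0)$. Its covariance matrix is
$$\lambda^{-1}\Big(\sum_{p<j\le q}\Xi_j\Xi_j'-E\big[w_0Y^{(1)}Y^{(1)\prime}\mid\Xi\big]\Big)=\lambda^{-1}dk\,\mathbf I+O_p(\sqrt k).$$
Since $J_0$ is bounded,
$$\nu(U_q-U_p)=g\tau^{-1/2}E\big[J_0|\omega_0'Y|\ \big|\ \Xi\big]=\sigma^2\sqrt k+O_p(1),$$
with $\sigma^2$ as in (5.1).

Put $m=P-p_0$ and interpolate $r\mapsto m^{-1/4}X_{p_0+mr}$ linearly on $[0,1]$. Given $\Xi$, this process is centred Gaussian. By the last display, its covariances converge in probability to those of $\sigma B_{1/4}$. This gives finite-dimensional convergence.

The Cauchy–Schwarz inequality gives $\nu(U_q-U_p)^2\le C\sum_{p<j\le q}\operatorname{tr}\Xi_j\Xi_j'$. Hence $E(X_q-X_p)^8\le Ck^2$, and Kolmogorov's criterion gives tightness in $C[0,1]$.

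A continuous Gaussian process on $[0,1]$ whose increments all have positive variance has an almost surely unique maximiser (Kim and Pollard, 1990, Lemma 2.6). The maximisers therefore converge in law. Finally, $2^{j/4}B_{1/4}(2^{-j})$, $j\ge0$, is a stationary Gaussian sequence whose correlations tend to zero. It is ergodic and so takes a positive value almost surely. The maximiser of $B_{1/4}$ is thus almost surely positive, which gives the last claim. ∎

*Proof of Theorem 3.* Write $w_t^\kappa$ to display the patch length. By (A.11), Lemma 4 and Assumption 2,
$$\sqrt T(L_{p,\kappa}-d\log\tau)=\frac{\sum w_t^\kappa\xi_t}{\psi^{\kappa+1}\sqrt T}+\frac{b\,(h-\sum I_t)}{\psi\sqrt T}+o_p(1).$$
The second term is common to all candidates. The first is a normalised sum of stationary ergodic martingale differences. For $\kappa\le\bar\kappa$, the covariance of two such terms is
$$\psi^{-\kappa-1}\psi^{-\bar\kappa-1}E[w_t^{\bar\kappa}\xi_t^2]=s^2\psi^{-\kappa-1}.$$
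This is the covariance of $s\mathcal W(\psi^{-\kappa-1})$ and $s\mathcal W(\psi^{-\bar\kappa-1})$, which proves the limit.

Underfitting is excluded by Proposition 2. For $p\ge p_0$ the penalty is $C_TT^{-1}\{k_p\psi^{-\kappa_p-1}+o_p(1)\}$, and $k_p\psi^{-\kappa_p-1}$ is strictly increasing in $p$. The argument for Corollary 1 now applies with $\sqrt T$ in place of $T^{1/4}$. ∎

*Proof of Theorem 4.* Apply (A.7) with $p=P$, Lemma 3(c) and the bounds following (A.6). They give
$$T^{-1/2}\sum_{t\in\hat{\mathcal S}}\tilde e_t(A_0)\tilde z_t'=Z_T+(1-\tau)\tau^{-1}Z_T+o_p(1)=\tau^{-1}Z_T+o_p(1).$$
Also $T^{-1}\sum_{t\in\hat{\mathcal S}}\tilde z_t\tilde z_t'\to M$ in probability. For $p\ge p_0$ it follows that $\Omega_p^*\to\tau\mathbf I$ in probability. For $p>p_0$,
$$n(\Omega_{p-1}^*-\Omega_p^*)=\tau^{-2}Z_T(M_p^--M_{p-1}^-)Z_T'+o_p(1).$$
Expanding the log determinant and using (A.12), we obtain, jointly in $p$,
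$$\tau^2n(\log\det\Omega_{p-1}^*-\log\det\Omega_p^*)=\tau^{-1}\operatorname{tr}Z_T(M_p^--M_{p-1}^-)Z_T'+o_p(1)\ \Rightarrow\ \operatorname{tr}\Xi_p\Xi_p'.$$
These limits are independent $\chi^2_{d^2}$ variables.

For $p<p_0$, the same moment limits give $\Omega_p^*\to\tau\mathbf I+\lambda^{-1}A_0(M-MM_p^-M)A_0'$ in probability. The second term is positive semidefinite, and it is nonzero because $A_0\notin\mathcal V_p$. Since $C_T=o(T)$, such orders are rejected with probability tending to one.

If $C_T\to\infty$, so are all orders above $p_0$. If $C_T$ is bounded along a subsequence, then $\mathrm{IC}^*(p_0+1)<\mathrm{IC}^*(p_0)$ with probability bounded away from zero along it. ∎
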